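# How Many Cooks Survive a Random Stir?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Michail and Spirakis measure the parallelism of an execution of a population protocol by its *symmetry*, the smallest multiplicity of a present state at any time up to stabilization. They analyzed it for a scheduler that helps the protocol, and asked what symmetry is *observed* when every round is a uniformly random maximum matching. We determine the best exponent for every semilinear predicate on *dense* inputs, where each symbol that occurs is held by a constant fraction of the $n$ nodes. Call a predicate *flat* if its value depends only on which symbols occur, once all nonzero counts are large. We prove that (i) for every $\varepsilon>0$, every flat semilinear predicate has an always correct, constant-state protocol that, on dense inputs and with probability $1-o(1)$, stabilizes in $O(\log n)$ rounds with symmetry at least $n^{1/2-\varepsilon}$, (ii) no protocol for a non-constant predicate has symmetry $\omega(\sqrt n)$ with probability $1-o(1)$ on all dense inputs, and (iii) every protocol for a predicate that is not flat has bounded symmetry on an infinite family of dense inputs. The main construction is a leaderless alarm clock that extracts the fractional part of $\log_2\log_2 n$ from the noise of the scheduler. We also show that the observed symmetry of Count-to-5, which looked logarithmic in experiments, is $O(\log\log n)$ along one sequence of even population sizes and $n^{1/2-o(1)}$ along another, with probability $1-o(1)$.

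**Keywords:** population protocol, observed symmetry, random matching, symmetry breaking, leaderless clock

## 1 Introduction

In *The Sun Also Rises*, a man who is asked how he went bankrupt answers: *"Gradually and then suddenly"* [He26]. The states of a distributed computation often disappear in the same way, and this paper asks how sudden their end can be made. A state that fades away is held, for a moment, by a handful of processes. At that moment the system has singled out a few of its members, whether or not its designer wanted leaders.

Michail and Spirakis [MS16] proposed to study when this can be avoided. For population protocols, they defined the *symmetry* of an execution as the least number of nodes that hold a present state, at any time up to stabilization. Their theorems concern *inherent* symmetry, which is the symmetry of the best schedule. They showed that it can be linear in the initial symmetry for thresholds with positive coefficients, and that it is bounded for parity.

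The best schedule is chosen with full knowledge of the configuration. It can match all remaining holders of a state so that they leave it in the same step. A real population gets no such help. For this reason, [MS16] closes by asking for the *observed* symmetry under uniformly random maximum matchings, and reports experiments suggesting that its expectation grows like $\log n$ for the protocol Count-to-5. To our knowledge, the only rigorous bounds so far are the upper bounds inherited from inherent symmetry.

We answer the question, up to the factor $n^{\varepsilon}$, for dense inputs. An input is *$\alpha$-dense* if every symbol that occurs in it occurs at least $\alpha n$ times. An event holds *a.a.s. on dense inputs* if, for every fixed $\alpha>0$, its probability tends to 1 uniformly over the $\alpha$-dense inputs as $n\to\infty$. A predicate is *flat* if there is an $m$ such that its value depends only on the set of symbols that occur, whenever each of them occurs at least $m$ times. All Boolean combinations of thresholds with positive coefficients are flat. Majority and parity are not.

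**Theorem 1.** *Let $p$ be a semilinear predicate.*

1. *If $p$ is flat, then for every $\varepsilon>0$ some protocol stably computes $p$ and, a.a.s. on dense inputs, stabilizes in $O(\log n)$ rounds with observed symmetry at least $n^{1/2-\varepsilon}$.*
2. *If $p$ is not constant and $k(n)/\sqrt n\to\infty$, then no protocol that stably computes $p$ has observed symmetry at least $k(n)$ a.a.s. on dense inputs.*
3. *If $p$ is not flat, then every protocol that stably computes $p$ has bounded observed symmetry on an infinite family of $\alpha$-dense inputs, for some $\alpha>0$.*

Constant predicates have one-state protocols. So on dense inputs the optimal exponent of observed symmetry is $1$ for constant predicates, $1/2$ for the other flat predicates, and $0$ for the rest. The protocols of part 1 have deterministic transitions, no leader and no knowledge of $n$. They are correct on every input, dense or not, under every fair schedule.

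### 1.1 Our Approach

The upper bound comes from the birthday paradox. To stabilize, a population must at some point fail to produce a state that two of its present states could have produced. Two groups much larger than $\sqrt n$ are unlikely to avoid each other. A switching argument shows that a protocol gains nothing by waiting a long time for this unlikely event.

Approaching the bound is harder. The natural way to remove a set of states quickly is to let its members survive only by meeting each other. Their fraction then runs through $\zeta,\zeta^2,\zeta^4,\ldots$, and their last nonzero count can be anywhere between a constant and about $\sqrt n$. Where it lands depends on $\zeta$ and on the fractional part of $\log_2\log_2 n$. No fixed $\zeta$ works for all $n$.

Our protocol therefore measures this fractional part and chooses $\zeta$ accordingly. It stores real numbers as frequencies of bits, and it obtains a delay of $\Theta(\log n)$ rounds by amplifying fluctuations of size $n^{-1/2}$. Comparing two geometric timers reveals the fractional part of the logarithm of this delay. A third timer, whose phase is predicted in advance, lets the population start the collapse in a single round.

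Finally, no auxiliary state may become rare, either while the population waits or during the collapse. We ensure this by letting nodes forget what they have learned in a controlled way, so that every producible state keeps being recreated until the last two rounds.

Section 2 gives the definitions and two estimates on random matchings. Section 3 analyzes Count-to-5 and then proves part 1 of Theorem 1. Section 4 proves parts 2 and 3. It also shows that, for predicates such as $N_1\geq5$, polynomial symmetry requires logarithmic time. Section 5 lists open problems, and Appendix A constructs the clock.

### 1.2 Further Related Work

Population protocols [AADFP06] stably compute exactly the semilinear predicates [AAER07]. States of small multiplicity are central to lower bounds on time [CCDS14, BDS17], and they also appear in recent lower bounds on the number of states [B+26]. Flatness is a support-by-support version of the *eventually constant* predicates of Belleville, Doty and Soloveichik [BDS17]. Part 3 of Theorem 1 extends the parity impossibility of [MS16] by standard means, including the continuous reachability argument of Fraca and Haddad [FH15]. We include it to complete the classification. Our main contributions are parts 1 and 2.

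Repeated squaring is familiar from rumor spreading [KSSV00]. Panagiotou and Reisser [PR21] show that the limiting runtime distribution of *pull* depends on a fractional part involving $\log_2\ln n$. Our task is to cancel such a dependence from inside the protocol.

From dense configurations, the first appearance of a state cannot be delayed [Do14, DE18]. Our clock is consistent with this, because its alarm bit appears early and only its frequency changes later. Constant-state clocks were built from oscillators in [DK17, KU18], using a control state of small multiplicity.

Several of our ingredients are borrowed. Counting by levels is from [AAER07], and drawing coins from the scheduler is from [AAEGR17]. Computing with frequencies appears in [BFK12], and sampling Bernstein polynomials is the idea behind Bernoulli factories [KO94]. Escape from an unstable equilibrium is analyzed as in consensus dynamics [DGMSS11]. Giving a discrete decision time to settle, and predicting when a signal can safely be sampled, are ideas from synchronizer design [La12, DT10]. The comparison with a small population in Section 4.1 is a covering argument in the style of [An80].

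## 2 Preliminaries

A *protocol* has a finite input alphabet $X$, a finite set of states $Q$, an input function $I\colon X\to Q$, an output function $O\colon Q\to\{0,1\}$, and a transition function $\delta\colon Q^2\to Q^2$. The first participant of an interaction is the *initiator* and the second is the *responder*. For $U\subseteq Q$, let $\delta(U)$ be the set of states that occur in $\delta(a,b)$ for some $a,b\in U$.

An *input* is a vector $x\in\mathbb N^X$ of size $n=|x|\geq2$, and $N_{min}(x)$ is its least nonzero entry. A *configuration* is a vector $c\in\mathbb N^Q$, and its *symmetry* $s(c)$ is its least nonzero entry. We write $\operatorname{supp}$ for the support of a vector and $e_\sigma$ for a unit vector.

A configuration is *stable with output $b$* if all nodes output $b$ in every configuration reachable from it. Its sub-configurations are then also stable with output $b$. A protocol *stably computes* $p$ if, for every $x$, every configuration reachable from $I(x)$ can reach a stable configuration with output $p(x)$. This is equivalent to correctness in all fair executions. Reachability is the same whether the scheduler selects single pairs or matchings.

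In each *round*, the *random scheduler* draws a fresh uniform permutation of the nodes. The nodes in positions $2i-1$ and $2i$ interact as initiator and responder. If $n$ is odd, the last node is idle. Let $c_t$ be the configuration after $t$ rounds.

**Definition.** The *observed symmetry* $\mathrm{os}$ is the minimum of $s(c_t)$ over all times up to and including the first time at which $c_t$ is stable. It is $0$ if there is no such time.

Hidden constants may depend on the protocol and on $\alpha$, unless we call them absolute. We write $a\pm b$ for a number in $[a-b,a+b]$.

**Lemma 2.** *Suppose that two sets of states are held by fractions $\varphi$ and $\psi$ of the nodes before a round. Let $Z$ count the pairs of that round with initiator in the first set and responder in the second. Then $\mathbb EZ=\varphi\psi n/2+O(1)$ and $\operatorname{Var}Z=O(\mathbb EZ)$. With probability $1-o(1)$, in all of the first $\log^2n$ rounds and for all choices of the two sets,*
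$$Z=\varphi\psi n/2\pm O(\log^2n)\big(\sqrt{\varphi\psi n}+1\big).$$

*Proof.* Let $N=\varphi\psi n^2-O(n)$ count the eligible ordered pairs of distinct nodes, and let $h=\lfloor n/2\rfloor$. Then $\mathbb EZ=hN/(n(n-1))$, and
$$\mathbb E[Z(Z-1)]\leq\frac{h(h-1)N^2}{n(n-1)(n-2)(n-3)}=(1+O(1/n))(\mathbb EZ)^2.$$
This gives the variance bound. The last claim follows from Chebyshev's inequality and a union bound. ∎

We call a run *typical* if it satisfies the last claim. In a typical run, $Z=(1+o(1))\varphi\psi n/2$ whenever $\varphi\psi\geq n^{-0.9}$.

Define the *mean-field trajectory* as follows. Let $\mu_0=c_0/n$. Let $\mu_{t+1}$ be the distribution of a uniformly chosen component of $\delta(a,b)$, where $a$ and $b$ are independent with distribution $\mu_t$. Let $m_t$ be the least positive entry of $\mu_0,\ldots,\mu_t$.

**Lemma 3.** *Fix $\beta\in(0,1)$. If $n$ is even, $t\leq(\beta/5)\ln n$ and $m_t\geq n^{\beta-1}$, then in a typical run $c_i[q]=(1+o(1))n\mu_i(q)$ for all $i\leq t$ and $q\in Q$.*

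*Proof.* No node is idle, so states outside the support of $\mu_i$ are absent from $c_i$. By Lemma 2, the largest relative error $e_i$ on the other states satisfies $e_{i+1}\leq3e_i+O(n^{-\beta/2}\log^2n)$ as long as $e_i\leq1$. Finally, $3^t\leq n^{\beta/4}$. ∎

## 3 Predicates of High Observed Symmetry

We first examine the protocol that was simulated in [MS16]. Its behavior shows what a general construction has to control.

### 3.1 An Example: Count-to-5

The states are $q_0,\ldots,q_5$, and only $q_5$ outputs 1. The rule is $(q_i,q_j)\to(q_{i+j},q_0)$ if $i+j<5$, and $(q_i,q_j)\to(q_5,q_5)$ otherwise. As in the experiment, all nodes start in $q_1$. For odd $n\geq5$, the first idle node is left alone in $q_1$, so $\mathrm{os}=1$.

**Proposition 4.** *Along one infinite sequence of even $n$, Count-to-5 has $\mathrm{os}=n^{1/2-o(1)}$ with probability $1-o(1)$. Along another, it has $\mathrm{os}=O(\log\log n)$ with probability $1-o(1)$.*

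*Proof.* After the first round only $q_0,q_2,q_4,q_5$ occur. The mean-field masses $a,b,c$ of the first three evolve by
$$a'=a^2+ab+ac+b^2/2,\qquad b'=ab,\qquad c'=ac+b^2/2.$$
Let $z=a+b+c$. Every interaction that avoids $q_5$ produces a $q_0$, so $a\geq z/2$. Hence $z^2/4\leq z'\leq z^2$, and the ratios $b/z$ and $c/z$ lose at most a factor 2 per round. Since $z_3<1$, we obtain $\ln(1/z_t)=\Theta(2^t)$ and $m_t=\Omega(2^{-t}z_t)$.

Let $n$ be the even integer nearest to $z_t^{-2}/t$. Lemma 3 applies up to time $t$, and the least multiplicity up to then is $n^{1/2-o(1)}$. The expected number of nodes outside $q_5$ at time $t+1$ is $O(nz_t^2)=o(1)$. This gives the first sequence.

Now let $n$ be the even integer nearest to $tz_t^{-2}$. Lemma 3 again applies up to time $t$. By Lemma 2, the number of nodes outside $q_5$ at time $t+1$ has conditional mean $\Theta(t)$ and variance $O(t)$. With probability $1-o(1)$ it is positive and $O(t)=O(\log\log n)$, and the protocol has not yet stabilized. ∎

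In particular, the expected observed symmetry of Count-to-5 is not $O(\log n)$.

### 3.2 A General Positive Result

The following component selects the starting point of the repeated squaring. It is constructed in Appendix A.

**Lemma 5 (Alarm clock).** *Fix $\varepsilon\in(0,1/4)$ and integers $M\geq100$ and $F\geq1$. For every sufficiently small $\eta>0$ there is a protocol with a single initial state $\mathbf0$ and the following properties. Here $G$ is its set of producible states, and each state displays an alarm bit and a die value in $\{1,\ldots,F\}$.*

- **(C1)** *The initiator of $(\mathbf0,\mathbf0)$ stays in $\mathbf0$. Let $G_0=G$, and let $G_{i+1}$ consist of the new states of initiators in interactions between states of $G_i$. Then $G_i=\{\mathbf0\}$ for some $i$.*
- **(C2)** *For every $g\in G$ and every die value, there is an interaction between states of $G$ in which one participant moves to $g$ and its partner displayed that value.*
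- **(C3)** *Let $\kappa_t$ be the fraction of nodes with alarm bit 1 at time $t$. With probability $1-o(1)$ there are a time $\tau=\Theta(\log n)$, a number $\zeta\in[4^{-M},2^{-M}]$ and an integer $J\geq1$ such that*
$$\kappa_t\leq2\eta\ \text{ for }t<\tau,\qquad\kappa_\tau=1-\zeta\pm\eta,\qquad\zeta^{2^J}=n^{-(1+\varepsilon)/2\pm6/M},$$
*and $\kappa_t\geq\eta/3$ from a constant time up to $\tau$.*

**Theorem 6.** *For every flat semilinear predicate $p$ and every $\varepsilon>0$, some protocol stably computes $p$ and, a.a.s. on dense inputs, stabilizes in $O(\log n)$ rounds with $\mathrm{os}\geq n^{1/2-\varepsilon}$.*

*Proof.* Assume $\varepsilon<1/4$. Let $m\geq2$ witness flatness, and let $\mathcal B$ be any protocol that stably computes $p$ [AADFP06]. Fix $M\geq100/\varepsilon$, and let $\eta\leq4^{-M}/100$ be small enough for Lemma 5.

Each node has a clock state, which evolves on its own, and a *work state*. The work state consists of

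- the node's input symbol $\sigma$;
- a *level* $\ell\in\{1,\ldots,m\}$;
- a *knowledge* vector $K\in\{0,\ldots,m\}^X$ with $K[\sigma]\geq1$;
- a state $q$ of $\mathcal B$;
- a *mode*, which is awake, drowsy or asleep.

Call $K$ *full* if all its entries are $0$ or $m$. A work state is *legal* if either $K$ is full, $\ell=m$ and $q=I_{\mathcal B}(\sigma)$, or $K$ is not full and the mode is awake. Only legal work states will occur. We let $F$ be their number.

> **Protocol 1: *Sudden-Sleep***
>
> *Initially:* $\ell=1$, $K=e_\sigma$, $q=I_{\mathcal B}(\sigma)$, awake, clock state $\mathbf0$.
>
> *Output:* $p(K)$ if $K$ is full, and $O_{\mathcal B}(q)$ otherwise.
>
> *Interaction* (alarm bits and dice are read before the clocks are updated):
>
> 1. Let $K$ be the coordinatewise maximum of the two knowledge vectors and the two vectors $\ell e_\sigma$. A participant whose knowledge differs from $K$ adopts $K$, becomes awake, and resets $q$ to $I_{\mathcal B}(\sigma)$.
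> 2. Suppose $K$ is not full. If the participants have the same symbol and the same level below $m$, the responder raises its level by 1. Otherwise they apply the transition of $\mathcal B$.
> 3. Suppose $K$ is full. Both participants set their level to $m$ and act on their modes, as left by step 1:
>    - asleep with asleep or drowsy: both become asleep;
>    - asleep with awake: both become drowsy;
>    - drowsy with awake: both become awake;
>    - awake with awake: both become asleep if the initiator's alarm bit is 1, and otherwise stay awake;
>    - drowsy with drowsy: both *forget*.
>
> A node that forgets moves to a work state selected by its partner's die. The possible results are all legal work states with the node's symbol and knowledge at most $K$, except the drowsy and asleep states with knowledge exactly $K$.

**Correctness.** Fix any input $x$, and let $K^*[\sigma]=\min(x[\sigma],m)$.

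First, every node always has $K\leq K^*$ and $\ell\leq K^*[\sigma]$. We argue by induction. Knowledge grows only by taking maxima with other knowledge and with levels, so it suffices to check the levels of a symbol with $1\leq x[\sigma]<m$. Nodes with this symbol never have full knowledge. Their levels change only in step 2, which leaves a node behind on the old level. So the occupied levels form an initial segment, of length at most $x[\sigma]$.

Second, every reachable configuration can reach one in which all nodes have knowledge $K^*$. If some interaction changes a node's knowledge in step 1, perform it. That node becomes awake, so nobody forgets. If there is no such interaction, all nodes share one $K$ and have $\ell\leq K[\sigma]$. If $K[\sigma]<K^*[\sigma]$ for some $\sigma$, then $K$ is not full and two nodes with symbol $\sigma$ share a level below $m$. Let them interact. Each of these moves increases the sum of all levels and knowledge entries, so the process ends at $K^*$.

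Suppose that $K^*$ is not full. A node can acquire $K^*$ only in step 1, with a fresh state of $\mathcal B$. It never loses $K^*$, and afterwards it runs $\mathcal B$ only with nodes that also have $K^*$. Once all nodes have $K^*$, their states of $\mathcal B$ therefore form a configuration reachable from $I_{\mathcal B}(x)$. Exhaust the level increments, and then lead $\mathcal B$ to stability. The result is stable with output $p(x)$.

Suppose that $K^*$ is full, so that $p(K^*)=p(x)$. Let $\mathsf A$ and $\mathsf D$ be the classes of asleep and drowsy states with knowledge $K^*$, and let $\mathsf R$ contain the rest. The classes of the participants change as follows, in either order:
$$\mathsf{AA},\mathsf{AD}\to\mathsf{AA},\qquad\mathsf{AR}\to\mathsf{DD},\qquad\mathsf{DD},\mathsf{DR}\to\mathsf{RR},\qquad\mathsf{RR}\to\mathsf{RR}\text{ or }\mathsf{AA}.\tag{1}$$
The last outcome occurs exactly when step 1 yields $K^*$ and the initiator's alarm bit is 1. A configuration inside $\mathsf A$ is stable and correct.

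Take any reachable configuration. If it can reach one with two nodes in $\mathsf A$, then it can reach one inside $\mathsf A$. Indeed, to convert a third node, let the first node meet it, and then let the second node meet both of them.

Otherwise the outcome $\mathsf{AA}$ can never occur. Let every node interact at least once, which empties $\mathsf A$ forever. Do so again, which empties $\mathsf D$ forever. Then bring all nodes to knowledge $K^*$. Nobody can forget any more, so the configuration is stable and correct.

**The first rounds.** From now on $x$ is $\alpha$-dense with support $S$, and $n$ is large, so $K^*$ is full. We assume that the run is typical and satisfies (C3).

Let $U_0=I(S)$ and $U_{t+1}=\delta(U_t)$. When two equal initial states interact, the initiator is unchanged. Hence $U_0\subseteq U_1$, and the sets $U_t$ increase to a closed set $U$ within $|Q|$ steps. By induction, for each fixed $t$ the support of $c_t$ is $U_t$ and all its multiplicities are $\Omega(n)$. An idle node does not affect this, because $U_t\subseteq U_{t+1}$. All later configurations have support in $U$.

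**Waiting.** Let $a_t,d_t,r_t$ be the fractions of nodes in $\mathsf A,\mathsf D,\mathsf R$. For $t<\tau$, (1) gives
$$a_{t+1}\leq a_t^2+2a_td_t+2\eta+o(1),\qquad d_{t+1}\leq2a_t+o(1).$$
Hence $a_t\leq3\eta$ and $d_t\leq7\eta$ for all $t\leq\tau$.

Let $k_t$ be the fraction of nodes with knowledge $K^*$. A pair ends without this knowledge only if both lacked it or both were in $\mathsf D$. Using $d_t\leq\min(k_t,7\eta)$, we get
$$k_{t+1}\geq1-(1-k_t)^2-d_t^2-o(1)\geq k_t(2-7\eta-k_t)-o(1).$$
The set $U$ contains a state with knowledge $K^*$, so $k_t=\Omega(1)$ at some constant time. The recurrence then gives $k_t\geq1-8\eta$ from a constant time up to $\tau$. During this period, a fraction at least $1-18\eta$ of the nodes are awake with knowledge $K^*$. We call these nodes *ready*.

We also need lower bounds on $a_t$ and $d_t$. At each time $t$ between a suitable constant and $\tau$, one of the three classes contains at least $\eta n/9$ nodes with alarm bit 1.

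- If the class is $\mathsf R$, then $\Omega(n)$ of these nodes initiate an interaction with a ready node, so $a_{t+1}=\Omega(1)$.
- If it is $\mathsf A$, then $a_t=\Omega(1)$.
- If it is $\mathsf D$, then $a_{t-1}=\Omega(1)$.

Since $a_{i+1}\geq a_i^2-o(1)$ always, we have $a_{t+1}=\Omega(1)$ in each case. By the rule $\mathsf{AR}\to\mathsf{DD}$, both $a_t$ and $d_t$ are $\Omega(1)$ from a constant time up to $\tau+1$.

**The collapse.** Put $t_0=\tau+1$, $T=t_0+2J$ and $z_t=d_t+r_t$. In round $t_0$, all but a fraction $36\eta+o(1)$ of the pairs consist of two ready nodes. Such a pair stays in $\mathsf R$ exactly when its initiator's alarm bit is 0. Thus $r_{t_0}=\zeta\pm40\eta$, while $d_{t_0}\leq7\eta$. Consequently,
$$\zeta/2\leq r_{t_0}\leq z_{t_0}\leq2\zeta.$$

Let $\rho_j=(\zeta/4)^{2^j}$. Since $\zeta\leq2^{-M}$, we have $\zeta/4\geq\zeta^{1+2/M}$ and $76\zeta\leq\zeta^{1-7/M}$. By (C3) and the choice of $M$,
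$$\rho_J\geq n^{-1/2-0.6\varepsilon},\qquad(76\zeta)^{2^J}\leq n^{-1/2-0.3\varepsilon}.\tag{2}$$

For $t_0\leq t<T$, whatever the alarm bits do, (1) and typicality give
$$r_t\leq d_{t+1}\leq3r_t,\qquad d_tz_t/2\leq r_{t+1}\leq2z_t^2.\tag{3}$$
This requires $z_t\leq0.1$, and that the products involved are at least $n^{-0.9}$. Both conditions follow inductively from (2) and the bounds we now derive.

From (3) we get $z_{t+1}\leq4z_t$ and $z_{t+2}\leq38z_t^2$. Hence
$$z_{t_0+2j}\leq(76\zeta)^{2^j}\qquad(0\leq j\leq J).\tag{4}$$
In the other direction, $r_{t+2}\geq r_t^2/2$, so $r_{t_0+2j}\geq2\rho_j$. Choose a constant $\gamma>0$ with $d_{t_0}\geq\gamma\rho_0$. If $d_{t_0+2j}\geq\gamma\rho_j$ and $j<J$, then
$$d_{t_0+2j+2}\geq r_{t_0+2j+1}\geq d_{t_0+2j}\,r_{t_0+2j}/2\geq\gamma\rho_{j+1}.$$

To summarize these lower bounds, define the *nominal fractions* of the three classes by
$$\bar a_t=1,\qquad\bar r_t=1\ \ (t\leq\tau),\qquad\bar r_{t_0+i}=\rho_{\lceil i/2\rceil},\qquad\bar d_t=\bar r_{t-1}.$$
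From a constant time up to $T$, every class has at least a constant times its nominal fraction. The nominal fractions are at least $\rho_J$ in this period, and they satisfy
$$\bar a_{t+1}=\bar a_t^2,\qquad\bar d_{t+1}=\bar a_t\bar r_t,\qquad\bar r_{t+1}\leq\bar d_t^{\,2}.\tag{5}$$

**From classes to states.** Call a set $H\subseteq G$ of clock states *abundant* if the following holds, with a uniform constant, from some constant time up to $T$. For every class and every $\sigma\in S$, the nodes of that class with symbol $\sigma$ and clock state in $H$ make up at least a constant times the nominal fraction of the class.

The set $G$ is abundant. A node that meets nodes of $\mathsf A$ in two consecutive rounds ends in $\mathsf A$. So $\mathsf A$ contains $\Omega(n)$ nodes of each symbol. The rules $\mathsf{AR}\to\mathsf{DD}$ and $\mathsf{DD}\to\mathsf{RR}$, together with (5), give the other two classes.

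Suppose that $H_1$ and $H_2$ are abundant. Then so is the set of new clock states of initiators in interactions from $H_1\times H_2$, and so is the corresponding set for responders. This follows from (5) and the three rules $\mathsf{AA}\to\mathsf{AA}$, $\mathsf{AR}\to\mathsf{DD}$ and $\mathsf{DD}\to\mathsf{RR}$, which hold for all clock states and in both orders.

By (C1), finitely many applications of this fact show that $\{\mathbf0\}$ is abundant. Finitely many more show that $\{g\}$ is abundant for every $g\in G$.

A state in $\mathsf A$ or $\mathsf D$ is determined by its symbol and its clock state. So each such state in $U$ has at least a constant times the nominal fraction of its class. Now take a state in $U\cap\mathsf R$. Its work state is a possible result of forgetting from $\mathsf D$, for some die value. By (C2), some interaction between two states of $\mathsf D$ produces this work state together with the required clock state. The fraction of the state at time $t$ is therefore $\Omega(\bar d_{t-1}^{\,2})=\Omega(\bar r_t)$.

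Together with the analysis of the first rounds, this gives $s(c_t)=\Omega(n\rho_J)$ for all $t\leq T$.

**The last two rounds.** Suppose that $z_t\leq2n^{-1/2-0.3\varepsilon}$. The probability that two nodes outside $\mathsf A$ meet in the next round, or that one of them is idle, is $O(n^{-0.6\varepsilon})$. By a union bound, with probability $1-o(1)$ this happens in no such round among the first $\log^2n$.

By (2) and (4), round $T+1$ then empties $\mathsf R$ and leaves $d_{T+1}=2r_T$. Round $T+2$ puts every node in $\mathsf A$. By abundance at time $T$, each state of $U\cap\mathsf D$ has multiplicity $\Omega(n\bar r_T)=\Omega(n\rho_J)$ at time $T+1$. Each state of $U\cap\mathsf A$ has multiplicity $\Omega(n)$ at both times.

The protocol is thus stable by time $T+2=O(\log n)$, and by (2) we have $\mathrm{os}=\Omega(n^{1/2-0.6\varepsilon})$. ∎

## 4 Limits on Observed Symmetry

We now show that the exponent in Theorem 6 is optimal, that its logarithmic time cannot be improved in general, and that flatness is necessary.

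### 4.1 The Square-Root Barrier

Call round $t$ a *miss* if some state of $\delta(\operatorname{supp}c_{t-1})$ is absent from $c_t$.

**Lemma 7.** *Let $k\geq13$. For every protocol and every initial configuration, the probability that some round $t$ is a miss while $c_0,\ldots,c_t$ all have symmetry at least $k$ is at most $8n/k^2$.*

*Proof.* Fix a configuration $c$ with $s(c)\geq k$, so that $n\geq13$. Let $\mathcal M$ be the set of permutations that cause a miss from $c$ and leave symmetry at least $k$. Let $\mathcal N$ be the set of those that leave symmetry below $k$.

For each permutation in $\mathcal M$, fix a missing state $q$ and a pair $(a,b)$ of present states that produces it. Choose distinct nodes $u$ and $v$ in states $a$ and $b$, and choose $i\leq\lfloor n/2\rfloor$. Swap $u$ into position $2i-1$, and then swap $v$ into position $2i$. There are at least $k(k-1)\lfloor n/2\rfloor$ choices.

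The swaps affect at most three pairs, counting the idle position as a pair, and hence at most six nodes. State $q$ now has multiplicity between 1 and 6, so the new permutation is in $\mathcal N$.

Every unaffected pair produces only states of multiplicity at least $k-6\geq7$. So the new permutation leaves at most three candidates for $i$. Given $i$, there are at most $n^2$ ways to undo the swaps. It follows that
$$|\mathcal M|\leq\frac{3n^2}{k(k-1)\lfloor n/2\rfloor}|\mathcal N|\leq\frac{8n}{k^2}|\mathcal N|.$$

Thus, for each $t$, the event in the statement has probability at most $8n/k^2$ times the probability that the symmetry first falls below $k$ in round $t$. The latter events are disjoint, so we can sum over $t$. ∎

**Theorem 8.** *Suppose that a protocol stably computes $p$. Let $x$ and $y$ be inputs with $\operatorname{supp}y\subseteq\operatorname{supp}x$ and $p(x)\neq p(y)$. Let $k\geq k_0=\max(13,|y|)$, and run the protocol on $x$.*

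1. *If $|y|$ is even, then $\Pr[\mathrm{os}\geq k]\leq8n/k^2$ and $\mathbb E[\mathrm{os}]\leq6\sqrt n+k_0$.*
2. *If $n$ is odd, $x$ is $\alpha$-dense and $\alpha n\geq|y|$, then $\Pr[\mathrm{os}\geq k]\leq\max(8n/k^2,\,1-\alpha)$.*

*Proof.* A configuration reachable from $I(x)$ cannot be stable if it contains a configuration reachable from $I(y)$. Otherwise the latter would be stable with output $p(x)$.

For part 1, run the protocol on $y$ under any sequence of perfect matchings, obtaining configurations $y_t$. If the run on $x$ has no miss up to time $t$, then $\operatorname{supp}y_t\subseteq\operatorname{supp}c_t$ by induction. If also $s(c_t)\geq|y|$, then $c_t$ contains $y_t$ and is not stable. Hence $\mathrm{os}\geq k$ implies the event of Lemma 7. The expectation is at most $k_0+\int_0^\infty\min(1,8n/k^2)\,dk=k_0+2\sqrt{8n}$.

For part 2, let $U=\operatorname{supp}c_0$. If $U\subseteq\delta(U)$, all states of $U$ are present until the first miss. We can then argue as before, with $I(y)$ in place of $y_t$. Otherwise, with probability at least $\alpha$, the first idle node has a state outside $\delta(U)$, and then $s(c_1)=1$. Since $c_0$ contains $I(y)$, it is not stable, so $\mathrm{os}\leq1$ in this event. ∎

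For a non-constant $p$, fix one input of each value. One of the two can serve as $y$ for any large dense $x$ of odd size and full support. This proves part 2 of Theorem 1.

**Remark.** These bounds depend neither on the number of states nor on the running time. For the predicate $N_1\geq5$ on the all-ones input, let $y$ consist of two ones. Every protocol then has expected observed symmetry at most $6\sqrt n+13$, while Theorem 6 achieves $(1-o(1))n^{1/2-\varepsilon}$.

### 4.2 High Symmetry Takes Time

A protocol that stabilizes too quickly cannot amplify noise, and it has bad population sizes just as Count-to-5 does.

**Theorem 9.** *Let $v$ and $y$ be inputs of even size with $\operatorname{supp}y\subseteq\operatorname{supp}v$ and $p(jv)\neq p(y)$ for all large $j$. Let $\theta\in(0,1/2)$. For every protocol that stably computes $p$, there is an infinite sequence of inputs $jv$ along which, with probability $1-o(1)$, either $\mathrm{os}<n^\theta$ or stabilization takes more than $(\theta/10)\ln n$ rounds.*

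*Proof.* All inputs $jv$ have the same mean-field trajectory. We consider only sizes divisible by $|v|$. Put $\beta=\theta/2$ and $t(n)=\lfloor(\theta/10)\ln n\rfloor$. Whenever Lemma 3 applies up to time $t$, a typical run has no miss up to then, and its multiplicities tend to infinity. As in Theorem 8, it does not stabilize by time $t$.

If $m_{t(n)}\geq n^{\beta-1}$ for infinitely many $n$, this proves the claim. Otherwise, take any large $n$, put $t=t(n)$, and let $n'$ be the least size with $m_t\geq(n')^{\beta-1}$. Then $n'>n$, so Lemma 3 applies to size $n'$ up to time $t$. By minimality, $n'm_t=(1+o(1))(n')^\beta$. So some present state has multiplicity below $(n')^\theta$ before stabilization. ∎

### 4.3 Predicates that Force Bounded Symmetry

**Theorem 10.** *Suppose that a protocol stably computes a predicate $p$ that is not flat. For some $\alpha>0$ there is an infinite family of $\alpha$-dense inputs on which all executions that reach stability have symmetry bounded by a constant.*

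*Proof.* The inputs with a given support and $N_{min}\geq m$ are connected by unit steps. Since $p$ is not flat, there are therefore a support $S$, a symbol $\sigma\in S$ and a bit $b$ such that $N_{min}$ is unbounded on
$$\{x:\operatorname{supp}x=S,\ p(x)=b,\ p(x+e_\sigma)=1-b\}.$$
This set is semilinear, so $N_{min}$ is unbounded on one of its linear components. Let $u$ be the base of that component and $v$ the sum of its periods. Then $v$ has support $S$. The families $u+jv$ and $u+e_\sigma+jv$ are $\alpha$-dense for a fixed $\alpha$, and they have opposite values.

We claim that if the symmetry is unbounded on the first family, then $p(hv)=b$ for all multiples $h$ of some positive integer. The same proof applied to the second family gives the value $1-b$. So the symmetry is bounded on at least one of the families.

To prove the claim, take executions from inputs $u+j_iv$ to stable configurations $c^i$, with symmetry tending to infinity. Let $\pi_i$ count the uses of each transition in the $i$-th execution. By Dickson's lemma we may assume that $(j_i,\pi_i,c^i)$ is nondecreasing. Choose $i$ with $j_i>j_1$ and with symmetry greater than $2|\pi_1|+|c^1|+2^{|Q|}$.

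Put $\pi=\pi_i-\pi_1$. The net effect of $\pi$ takes $e=I((j_i-j_1)v)$ to $f=c^i-c^1$. These two vectors have the same supports as the first and last configurations of the $i$-th execution.

Let $H$ be the set of states that occur in that execution. When a non-initial state first appears, more than $|\pi_1|$ interactions of that step produce it. One of them therefore uses a transition in $\operatorname{supp}\pi$. It follows that all of $H$ can be produced from $\operatorname{supp}e$ by transitions in $\operatorname{supp}\pi$. The same argument for last appearances shows that all of $H$ can be produced from $\operatorname{supp}f$ by running such transitions backwards.

Now allow transitions to fire in nonnegative rational amounts, as in [FH15]. Use a small part of $\pi$ to move from $e$ to a vector that is positive on $H$. Use another small part, backwards from $f$, to do the same. Fire the remainder of $\pi$ in small equal portions along the segment between these two positive vectors. After clearing denominators, we obtain an execution from an input $hv$ to a configuration with the same support as $c^i$. The same holds for every multiple of $h$.

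Any state producible from this support is producible from at most $2^{|Q|}$ nodes with states in it, by the production-tree argument of [MS16]. Such nodes are available in the stable configuration $c^i$. So every such state outputs $b$, and $p(hv)=b$. ∎

## 5 Further Research

The main case left open is that of sparse inputs. When two rare symbols first meet, they may create a new state in very few copies. We do not know which flat predicates admit protocols that avoid this.

Our clock has a very large number of states, which depends on $\varepsilon$. It would be interesting to know whether a single protocol can achieve $n^{1/2-o(1)}$, or even $\Omega(\sqrt n)$ in expectation, for all $n$. We also do not know whether the failure probability in Theorem 6 can be made polynomially small.

Finally, the barrier $\sqrt n$ reflects uniform mixing on the complete graph. Random matchings of other interaction graphs may give different exponents.

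## Appendix A: Proof of Lemma 5

We first show how a population can iterate a polynomial map, and prove (C1) and (C2). We then choose a map that gives (C3). Apart from the symbols in Lemma 5, the notation is local to this appendix.

### A.1 Iterating a Polynomial Map

Let $P_1,\ldots,P_k,\Phi$ be polynomials with dyadic rational coefficients, each mapping $[0,1]^k$ into $(0,1)$.

A *token* consists of a role bit, $k$ register bits and an alarm bit. A clock state is a complete binary tree of depth $L-1$ with a token at each vertex, where $L$ is a large constant. In the state $\mathbf0$ all bits are zero. A state displays the alarm bit of its root. Its die value is a fixed surjective function of the role bits at its leaves.

In an interaction, each node creates a new token and makes it the root. It attaches its own old tree on the left and its partner's old tree on the right, and discards the deepest level. The new role bit is 0 for the initiator and 1 for the responder. The other new bits depend only on this role and on the leaves of the node's *own* old tree, as follows.

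Let $P$ be one of the polynomials, and write it in the Bernstein form of degree $N$:
$$P(\varphi)=\sum_{\beta\in\{0,\ldots,N\}^k}b_\beta\prod_i\varphi_i^{\beta_i}(1-\varphi_i)^{N-\beta_i}.$$
The coefficients $b_\beta$ are dyadic. Moreover $b_\beta/\prod_i\binom N{\beta_i}=P(\beta/N)+O(1/N)$, which lies in $(0,1)$ for large $N$.

A *sample* is an array of $N$ bits for each register. Split $b_\beta$ into dyadic numbers in $(0,1)$, one for each sample that has $\beta_i$ ones in register $i$ for every $i$. This assigns to each sample a number $h/2^r$ with $1\leq h<2^r$, for a common $r\geq2$.

A node reads a sample from $kN$ distinct leaves. It reads a number $\omega\in\{0,\ldots,2^r-1\}$ from the role bits of $r$ further leaves. The new bit is 1 exactly when $\omega\geq2^r-h$. The alarm bit follows this rule for $\Phi$. Register bit $i$ follows it for $P_i$, with one exception: if $\omega\in\{0,2^r-1\}$, it copies the node's new role bit. In both cases, independent fair role bits and independent register bits with means $\varphi$ yield a 1 with probability $P(\varphi)$.

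*Proof of (C1).* If the new role bit and the role bits at the leaves are all zero, the new token is zero. So the initiator of $(\mathbf0,\mathbf0)$ stays in $\mathbf0$. Moreover, all role bits are zero in the states of $G_L$, and hence $G_{2L}=\{\mathbf0\}$.

*Proof of (C2).* Because $\mathbf0$ reproduces itself, each $g\in G$ has a *history* of depth greater than $L$. This is a complete binary tree with $\mathbf0$ at the leaves and a role at each inner vertex, where the left and right children give the node's own and its partner's previous states. Conversely, every assignment of roles yields a state in $G$.

A token in a history is read only when the token $L$ levels above it is created, and only if it lies in the left subtree of that vertex. So the tokens at depth $L$ in the root's right subtree are never read, and they are not stored in $g$. Their role bits determine the partner's die. We can change them freely without changing $g$.

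*Threads.* Let $\varphi(t)\in[0,1]^k$ be the vector of frequencies of the register bits at the roots at time $t$. In the first $L$ rounds only zero leaves are read. Thus, for $1\leq t\leq L$, every coordinate of $\varphi(t)$ is $1/2+O(1/n)$, and $\kappa_t=0$. For $t\geq1$, define the noise terms by
$$\varphi_i(t+L)=P_i(\varphi(t))+\xi_i,\qquad\kappa_{t+L}=\Phi(\varphi(t))+\xi_0.$$
For large $n$, conditionally on the run up to time $t$, the following hold.

- **(N1)** $\Pr[|\xi_i|\geq s/\sqrt n]\leq Ce^{-s^2/C}$ for all $s>0$ and $0\leq i\leq k$, where $C$ is a constant.
- **(N2)** For each $A$ there is $p_A>0$ such that, for every $i\geq1$ and every real $\varphi^*$, $\Pr[|\varphi_i(t+L)-\varphi^*|\geq A/\sqrt n]\geq p_A$.

For (N1), trace the interactions of a uniformly random node back from time $t+L$ to time $t$. With probability $1-O(1/n)$ the trace meets no idle node and ends in distinct nodes. By symmetry these nodes form a uniformly random tuple. Their tokens are therefore within $O(1/n)$ in total variation of independent draws from the population. Role bits have frequency $1/2+O(1/n)$, so $\mathbb E\xi_i=O(1/n)$. A transposition in one of the $L$ permutations changes $O(1)$ of the final trees. Exposing the permutations position by position and applying Azuma's inequality gives (N1).

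For (N2), the same argument shows that, with probability $1-o(1)$, a fraction $2^{1-r}+o(1)$ of the nodes are in the exceptional case for register $i$ just before the last round. With probability $1-o(1)$, there are then $\Theta(n)$ pairs in that round with exactly one exceptional node. Condition on everything except the orders within the pairs of the last round. The number of new ones is a constant plus a sum of $\Theta(n)$ independent fair bits, and the central limit theorem gives (N2).

The run thus consists of $L$ interleaved *threads*. For $1\leq t\leq L$, *step* $j$ of thread $t$ is time $t+jL$. Each thread is a noisy iteration of $(P_1,\ldots,P_k)$ started at the center of the cube. We analyze one thread and take a union bound at the end.

### A.2 The Map

**Lemma 11.** *Let $Z\subset(-256,256)$ consist of three consecutive integers. Let $\bar f$ be continuous on $[-256,256]$, and affine with integer coefficients near each point of $Z$. For every $\eta>0$ there is a dyadic polynomial $f$ such that, on this interval,*
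$$|f(s)-\bar f(s)|\leq\eta\min\big(1,\operatorname{dist}(s,Z)^2\big).$$

*Proof.* Let $H$ be the Hermite polynomial matching $\bar f$ and its derivative on $Z$. It is dyadic, because its divided differences involve division only by 1 and 2. Put $W(s)=\prod_{z\in Z}(s-z)^2$. The function $(\bar f-H)/W$ extends continuously to $Z$. Approximate it uniformly and closely enough by a dyadic polynomial $R$, and take $f=H+WR$. ∎

Write $\operatorname{clip}(s)=\max(-1,\min(1,s))$. Let $f_{16}$ approximate $\operatorname{clip}(16s)$ as in Lemma 11, with $Z=\{-1,0,1\}$. Let $f_2$ and $f_4$ approximate $\operatorname{clip}(2s)$ and $\operatorname{clip}(4s)$, with $Z=\{0,1,2\}$.

For $0\leq i\leq2M$ put $\lambda_i=-3+i/M$. *Window $i$* is the set of $s>0$ with $|\log_2s-\lambda_i|<2/M$. Its *core* is the subset where $|\log_2s-\lambda_i|\leq1/M$. Take a continuous $[0,1]$-valued function that is 1 on the core and 0 outside the window, and let $h_i$ approximate it with $Z=\{0,1,2\}$.

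The registers are updated simultaneously as follows, where $\gamma=(1+7a^2)/8$.

| Register | Initial value | Update |
|---|---|---|
| amplifier $a$ | $0$ | $f_{16}(a)$ |
| timer $u$ | $2^{-6}$ | $f_2(\gamma u)$ |
| timer $v$ | $2^{-6}$ | $f_4(\gamma v)$ |
| timer $w$ | $2^{-6}$ | $f_4(\gamma(w+v))$ |
| latches $y_i$, $0\leq i\leq2M$ | $-1$ | $f_{16}(y_i+2h_i(v))$ |
| latches $z_i$, $0\leq i\leq2M$ | $-1$ | $f_{16}(z_i+2h_i(w))$ |

A register with initial value $\iota$ and bit frequency $\varphi$ has the value $\iota+8(\varphi-1/2)$. All values therefore lie in $[-5,5]$, all arguments lie in $[-256,256]$, and all updates lie in $(-2,2)$. In terms of frequencies, the updates are dyadic polynomials from the cube into $(0,1)$, as required in A.1.

Informally, the timers shrink until noise pushes $a$ away from 0, and then they grow. The latches record the windows through which $v$ and $w$ return. The timer $u$ returns much later and sets off the alarm.

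### A.3 Analysis of a Thread

Put $\Lambda=\frac18\log_2n$, so that $16^\Lambda=\sqrt n$, and put $\nu=n^{-1/2}\log n$. We consider the first $4\Lambda$ steps and omit the rounding of step numbers. By (N1), with probability $1-o(1)$ all noise terms in the register values are at most $\nu$. We work on this event.

**Lemma 12.** *Suppose that, with probability $1-o(1)$, from a given deterministic step on, the update of a register $y$ is $f_{16}(y)+o(n^{-1/2})$ before noise. Then, with probability $1-o(1)$, within $\Lambda+2\sqrt\Lambda$ steps the register comes within $2\nu$ of one of $\pm1$ and stays there.*

*Proof.* Fix $A\geq1$. By (N2), with probability $1-o(1)$ we have $|y|\geq A/\sqrt n$ within $\sqrt\Lambda$ steps. Count steps from the first such time. By (N1), the noise in step $i$ is at most $2^iA/\sqrt n$ for all $i\geq1$, except with a probability that tends to 0 as $A\to\infty$.

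As long as $|y_{i-1}|\leq1/16$, we then have
$$|y_i|\geq(16-\eta|y_{i-1}|)\,|y_{i-1}|-2^{i+1}A/\sqrt n.$$
By induction $|y_i|\geq8|y_{i-1}|$. The relative losses against growth by 16 are therefore summable, and $|y_i|=\Omega(16^i/\sqrt n)$. So $|y|$ exceeds $1/16$ within $\Lambda+O(1)$ steps.

One step later, its distance $e$ from one of $\pm1$ is at most $2\eta$. From then on $e'\leq\eta e^2+(1+o(1))\nu$, so $e\leq2\nu$ after $O(\log\log n)$ more steps. Since $A$ was arbitrary, the lemma follows. ∎

*The amplifier.* Let $j_1=\Lambda-\sqrt\Lambda$ and $j_2=\Lambda+2\sqrt\Lambda$. We have $a_0=O(1/n)$, $|a_{j+1}|\leq16|a_j|+\eta a_j^2+\nu$ and $16^{j_1}\nu=o(1)$. Unrolling the recurrence gives $|a_j|\leq16^j\nu$ for $j\leq j_1$. By Lemma 12, $\gamma_j=1+O(\nu)$ for $j\geq j_2$. At all steps, $1/8\leq\gamma_j\leq2$.

Put $\Gamma_j=\prod_{i<j}\gamma_i$ and $\Gamma=\Gamma_{j_2}$. Then
$$\Gamma_j=\begin{cases}(1+o(1))\,8^{-j}&\text{if }j\leq j_1,\\ 8^{-\Lambda+O(\sqrt\Lambda)}&\text{if }j_1\leq j\leq j_2,\\ (1+o(1))\,\Gamma&\text{if }j_2\leq j\leq4\Lambda.\end{cases}$$

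*The timers.* With exactly linear updates and no noise, the timers would have the *ideal values*
$$U_j=2^{j-6}\Gamma_j,\qquad V_j=2^{2j-6}\Gamma_j,\qquad W_j=(j+1)V_j.$$
These decay geometrically until $j_1$, staying below $2^{-6}(1+o(1))$. They are $n^{-\Omega(1)}$ between $j_1$ and $j_2$, and then grow geometrically. None falls below $n^{-1/4-o(1)}$. Both $V_j$ and $W_j$ return to constant size at steps $(1.5+o(1))\Lambda$, and $U_j$ does so at step $(3+o(1))\Lambda$.

We claim that each timer equals its ideal value times $1\pm O(\eta)$, with an absolute constant, until the ideal value first exceeds $0.9$. In this range the clipping is inactive. A step at ideal value $s$ adds a relative error $O(\eta s+\nu/s)$. For $w$ we also use that the relative error of a sum of two positive terms is at most the larger of their relative errors. The ideal values have a sum bounded by an absolute constant, and the terms $\nu/s$ sum to $o(1)$. This proves the claim by induction.

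Once its ideal value has exceeded $0.9$, each of $v$ and $w$ stays above $0.8$, and hence outside all windows. The arguments of $f_4$ in their updates then approach 1 and 2, respectively. By the quadratic error bound of Lemma 11, both timers are $1+O(\nu)$ from step $1.6\Lambda$ on.

*The latches.* A latch stays within $2\eta$ of $-1$ as long as its timer avoids its window. If the timer visits the core, the latch moves to within $2\eta$ of $+1$ and stays there.

Take $\eta$ small in terms of $M$. The first value of $v$ that is at least $1/8$ is then at most $2^{-1+1/M}$, so it lies in a core. The same holds for $w$. Hence at least one latch in each family becomes positive for good.

A timer may also visit a window outside its core and leave the latch undecided. However, from step $1.6\Lambda$ on we have $h_i(v),h_i(w)=O(\nu^2)=o(n^{-1/2})$. By Lemma 12, from step $2.7\Lambda$ on every latch stays within $2\nu$ of a fixed sign.

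Let $i$ and $i'$ be the least indices for which $y_i$ and $z_{i'}$ end up positive. Then $v$ visited window $i$ and $w$ visited window $i'$, both at steps $(1.5+o(1))\Lambda$. For small enough $\eta$, the formulas for the ideal values give, modulo 1,
$$\log_2\Gamma\equiv\lambda_i\pm3/M,\qquad\log_2(1.5\Lambda\Gamma)\equiv\lambda_{i'}\pm3/M.$$
It follows that, modulo 1,
$$\log_2(1.5\Lambda)\equiv\lambda_{i'}-\lambda_i\pm6/M,\qquad\log_2u_j\equiv\lambda_i\pm4/M.\tag{6}$$
The second relation holds for $j\geq j_2$ as long as $U_j\leq0.9$.

### A.4 The Alarm

Consider any sign pattern of the latches with a positive latch in each family, and let $i$ and $i'$ be the least positive indices. Define $\vartheta\in[1/8,1/4)$ and $b\in[M,2M)$ by the congruences modulo 1
$$\log_2\vartheta\equiv\lambda_i+\tfrac12,\qquad\log_2b\equiv\lambda_{i'}-\lambda_i+\log_2\tfrac{8(1+\varepsilon)}3,$$
and put $\zeta=2^{-b}$. For the pattern that actually occurs, (6) gives an integer $J$ with
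$$b\,2^J=2^{\pm6/M}\cdot4(1+\varepsilon)\Lambda=2^{\pm6/M}\cdot\tfrac{1+\varepsilon}2\log_2n.$$
Hence $\zeta^{2^J}=n^{-(1+\varepsilon)/2\pm6/M}$, and $J\geq1$ for large $n$.

Define a function $\bar\Phi$ of the registers on a closed set as follows. It equals $\eta$ whenever $u\leq1/32$. When all latches are within $1/2$ of a sign pattern as above, it equals $\eta$ if $u\leq\vartheta/1.1$, and it equals $1-\zeta$ if $u\geq1.1\vartheta$.

This function is well defined and continuous. By Tietze's theorem it extends to the whole cube, with values in $[\eta,1-4^{-M}]$. Let $\Phi$ be a dyadic polynomial within $\eta/2$ of the extension. For small $\eta$ it maps the cube into $(0,1)$.

Up to step $2.7\Lambda$ we have $u\leq1/32$. After that step the latches are settled, and by (6) the timer $u$ jumps over the interval $[\vartheta/1.1,\,1.1\vartheta]$ at some step $(3+o(1))\Lambda$. The alarm fraction in this thread is therefore at most $2\eta$ up to that step, and it equals $1-\zeta\pm\eta$ at the next one. At every step after the initial one it is at least $\eta/2-o(1)$.

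With probability $1-o(1)$ this holds for all $L$ threads. Let $\tau$ be the earliest time at which a thread's alarm goes off, and take $\zeta$ and $J$ from that thread. This proves (C3). ∎
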